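\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}[1]{\langle #1\rangle}

\begin{document}
\title[Universality of PID stabilizability]{Universality and Undecidability of PID Stabilizability for Linear Plants with Commensurate Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two aims of the theory of PID-controlled time-delay systems are a description of the process parameters for which a stabilizing controller exists and a finite procedure for testing them. This note considers scalar plants of relative degree at least two, made of parallel paths with commensurate dead times, whose parameters range over a cube. If every path is delayed and the data are continuous semialgebraic functions of the parameters, the stabilizable parameters form a set with finitely many components. If a delay-free path is allowed, no such structure remains. For dead times that are multiples of $\pi$, and coefficients that are rational polynomials in the parameters, the sets which occur are exactly the effectively open sets. Consequently no algorithm decides whether such a plant can be stabilized by a PID controller, even for one fixed denominator and one fixed set of dead times. The same holds for PD controllers and, with plants of relative degree one, for P and PI controllers.
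\end{abstract}

\maketitle

\section{Introduction}

A single loop with unity negative feedback is studied, in which the process and the controller are
\begin{equation}\label{eq:plant}
P(s)=\frac{N(s)}{D(s)}=\frac{N_0(s)+N_1(s)e^{-Ls}+\dots+N_J(s)e^{-JLs}}{D(s)},
\end{equation}
\begin{equation}\label{eq:pid}
C(s)=K_p+\frac{K_i}{s}+K_ds .
\end{equation}
Here $L>0$, $D$ is a real monic polynomial of degree $n$, and the $N_l$ are real polynomials of degree at most $n-2$. The process is thus a sum of parallel paths, and $N_0/D$ is its \emph{delay-free path}. The closed loop is of retarded type. It is exponentially stable if and only if
\begin{equation}\label{eq:char}
H(s)=sD(s)+(K_ds^2+K_ps+K_i)N(s)
\end{equation}
has no zero with $\Re s\ge0$. When the data depend on parameters $\theta\in I=[0,1]^d$, the set of those $\theta$ for which some real gains give stability will be called the \emph{process region}.

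The stabilizing gains of first-order plants with one dead time were determined in \cite{SDB}. Plants of higher order were treated with the Nyquist criterion in \cite{XDB}, with singular frequencies in \cite{Baj,Hoh}, and with partitions of the parameter space in \cite{LWL,LNCC,An}. Martelli \cite{Mar}, working with one dead time and any number of real time constants, set two further goals: the procedure should end after finitely many steps, and it should deliver the process region as well as the gains.

Without delays both goals are reached by quantifier elimination \cite{ABJ}. Static output feedback is then computationally hard when the number of gains grows \cite{Lof,Liu}, but it is solvable in polynomial time when that number is fixed \cite{Liu}. Since (\ref{eq:pid}) has three gains and (\ref{eq:plant}) contains the powers of a single exponential, one might expect a similar situation here. The following results show how far this expectation is correct.
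\begin{enumerate}
\item[(a)] If $N_0=0$ and the data are continuous semialgebraic functions of $\theta$, the process region has finitely many connected components (Theorem \ref{th:tame}). This case contains the retarded loops of \cite{Mar}.
\item[(b)] If $N_0$ is unrestricted, $L=\pi$, and the coefficients belong to $\mathbb Q[\theta]$, the possible process regions are exactly the effectively open subsets of $I$, that is, the unions of rational boxes that a computer program can list (Theorem \ref{th:main} and Corollary \ref{cor:main}).
\item[(c)] For one such family with $d=1$, no algorithm decides from a rational $\theta$ whether a stabilizing PID controller exists. For a related family of relative degree one, even the root-locus question, whether some proportional gain gives stability, is undecidable (Corollary \ref{cor:main}).
\end{enumerate}
Statements (b) and (c) are the main results. They use plants of high order with many dead times. A change of the time unit replaces $L=\pi$ and rational data by $L=1$ and data in $\mathbb Q[\pi]$.

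The proof starts from the solution of Hilbert's tenth problem \cite{Mat}. Two devices are borrowed from Matiyasevich and Robinson \cite{MR}: unknowns are stored as widely spaced digits of one number, and several conditions of nearness to an integer are merged into the positivity of one product at all integers. Their code consists of two integers, whereas one real gain must suffice here. Reductions to one real variable go back to Richardson \cite{Ric} and Laczkovich \cite{Lac}, but they use nested sines, which (\ref{eq:char}) does not provide. The plant constructed below has zeros at $s=jy$ for all odd integers $y$, where $j^2=-1$. At high gain $k$, the side of the imaginary axis on which a closed-loop pole near $jy$ lies is governed by the sign of a prescribed polynomial in $1/k$ and $y$. The rest of the work consists in showing that neither moderate gains nor the other two controller parameters can avoid this test.

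In Section 2 the auxiliary facts and expressions are collected. Section 3 deals with processes without a delay-free path and Section 4 with processes having one. Section 5 contains final remarks, and Appendix A the arithmetical coding.

\section{Preliminaries}

Throughout, $c$ and $c'$ denote positive constants that may change from line to line. All constants, including those implied by $O(\cdot)$, are independent of $\theta\in I$. The index of a sequence is usually omitted.

A \emph{retarded quasi-polynomial} of degree $n$ is a function $s^n+\sum_lp_l(s)e^{-T_ls}$, with finitely many delays $T_l\ge0$ and real polynomials $p_l$ of degree less than $n$. It is \emph{stable} if it has no zero with $\Re s\ge0$, and it is then positive on $[0,\infty)$. In any case its zeros with $\Re s\ge 0$ lie in a disc whose radius is computable from a bound on the coefficients. The next three facts are elementary.

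\begin{lemma}\label{lem:phase}
If $H$ is stable and its delays are at most $T$, then $\Re\,(H'(jy)/H(jy))\ge-T/2$ for all real $y$.
\end{lemma}
\begin{proof}
The function $\Theta(s)=e^{-Ts}H(-s)/H(s)$ is analytic and bounded for $\Re s\ge0$ and has modulus one on the imaginary axis. Hence $|\Theta|\le1$. The derivative of $\log|\Theta|$ with respect to $\Re s$ at $jy$ is therefore not positive, and it equals $-T-2\Re\,(H'(jy)/H(jy))$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $H$ be stable of degree $n$. Let $N=\sum_l N_l(s)e^{-lLs}$ be real, with $\deg N_l\le n$ and $N(0)>0$. Then $sH+\kappa N$ is stable for small $\kappa>0$.
\end{lemma}
\begin{proof}
As $\kappa\to0$, zeros with $\Re s\ge0$ stay bounded and so must tend to $0$. The only zero near $0$ is real and equals $-\kappa N(0)/H(0)+O(\kappa^2)<0$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $Q$ be a sequence of monic quadratics whose zeros tend to $s_0$, let $R$ be a uniformly bounded sequence of analytic functions on a disc about $s_0$, and let $k\to\infty$. On a smaller disc,
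\[
Q+R/k=(s-s_1)(s-s_2)V,
\]
where $s_1,s_2\to s_0$, the coefficients of $(s-s_1)(s-s_2)-Q$ are $O(1/k)$, and $V$ is analytic with $V=1+O(1/k)$.
\end{lemma}
\begin{proof}
Near a fixed circle about $s_0$ one has $(Q+R/k)/Q=1+O(1/k)$. Hurwitz's theorem gives the two zeros, and the contour integrals for their power sums give the estimate of the coefficients. Thus $V=1+O(1/k)$ on the circle, and hence inside it.
\end{proof}

A set $U\subset I$ is \emph{effectively open} if it is the intersection of $I$ with the union of a recursively enumerable family of open boxes with rational corners. A \emph{rational family} is a family (\ref{eq:plant}) with $L=\pi$ and all coefficients in $\mathbb Q[\theta]$.

\begin{lemma}\label{lem:open}
The process region of a rational family is effectively open.
\end{lemma}
\begin{proof}
Fix rational gains and an open rational box $X$ that meets $I$. For $\theta\in\overline X\cap I$, the zeros of (\ref{eq:char}) with $\Re s\ge0$ lie in a computable closed half-disc. The minimum of $|H|$ over this half-disc and these $\theta$ is a computable number, so its positivity, if true, is verified in finite time. List the boxes for which this happens for some rational gains. They cover the process region, because stability persists under small changes of $\theta$ and of the gains.
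\end{proof}

Let $\dist{t}$ be the distance from $t$ to the nearest integer. The following is proved in Appendix A.

\begin{proposition}\label{prop:code}
Let $U\subset I$ be effectively open. There are $g_1,\dots,g_r\in\mathbb Q[\theta][x,1/x]$, positive integers $p_1,\dots,p_r$ and $x_0>0$ with the properties below, where a real $x>0$ is called \emph{$\tau$-admissible} for $\theta$ if
\begin{equation}\label{eq:adm}
\dist{g_i(\theta,x)}\le\tau x^{-p_i}\qquad(1\le i\le r).
\end{equation}
\begin{enumerate}
\item[(a)] Each $g_i$ has positive degree in $x$ and a positive leading coefficient independent of $\theta$. Moreover $|g_i-g_l|\ge2$ for $i\ne l$, $x\ge x_0$ and $\theta\in I$.
\item[(b)] If $\theta\in U$, there are arbitrarily large $2$-admissible $x$.
\item[(c)] If $\theta\in I$ and some $x\ge x_0$ is $8$-admissible, then $\theta\in U$.
\end{enumerate}
\end{proposition}

These conditions are now converted into the sign of one polynomial. Let $f$ run through the $2r$ functions
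\[
f_i^{\pm}=2g_i\pm(1-8x^{-p_i}),
\]
and let $c_fx^{m_f}$ be the leading term of $f$. Put $m=\max m_f$, $p=\max p_i$ and $B=2r(m+p)$, and fix a prime $M>100B$. Define $W$ by
\begin{equation}\label{eq:W}
W(\theta,v^M,Y)=\prod_f\ \prod_{\omega^M=1}c_f^{-2}(\omega v)^{2m_f}\Bigl[f\Bigl(\theta,\frac1{\omega v}\Bigr)^2-Y\Bigr].
\end{equation}
Each factor is a polynomial that equals $1$ at $v=0$. The product is invariant under $v\mapsto\omega v$ and under Galois conjugation. Hence $W\in\mathbb Q[\theta,u,Y]$ and $W(\theta,0,Y)=1$.

A triple $(\theta,x,y)$ with $y\ge1$ is called \emph{separated} if $|f(\theta,x)-y|\ge x^{-p}$ for every $f$. Write $\rho=\min(x,y)$ and $W_*=W(\theta,x^{-M},y^2)$.

\begin{lemma}\label{lem:W}
The following statements hold for all sufficiently large $x$.
\begin{enumerate}
\item[(a)] For a separated triple, $|W_*|\ge c\rho^{-B}$. Along a sequence of separated triples, complex numbers $u=x^{-M}(1+o(\rho^{-B}))$ and $Y=y^2(1+o(\rho^{-B}))$ satisfy $W(\theta,u,Y)=W_*(1+o(1))$.
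\item[(b)] If $x$ is $2$-admissible, then for every positive odd $y$ the triple is separated and $W_*>0$.
\item[(c)] If $x$ is not $8$-admissible, there is an odd $y$ with $cx\le y\le c'x^m$ such that the triple is separated and $W_*<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\omega\ne1$ one has $\omega^{2m_f}\ne1$, because $M$ is a prime larger than $2m$. The argument of $f(\theta,x/\omega)^2$ thus stays away from $0$, and
\[
|f(\theta,x/\omega)^2-y^2|\ge c\,(x^{2m_f}+y^2).
\]
For $\omega=1$ the same bound holds unless $f/2<y<2f$. In that range $x=O(\rho)$, and separation gives
\[
|f^2-y^2|\ge cx^{m_f-p}\ge c\rho^{-m-p}(x^{2m_f}+y^2).
\]
Multiplying these bounds gives $|W_*|\ge c\rho^{-B}$. The stated changes of $u$ and $Y$ correspond to $v=x^{-1}(1+o(\rho^{-B}))$. They alter each bracket in (\ref{eq:W}) by $o(\rho^{-B})(x^{2m_f}+y^2)$, which proves (a).

The factors with $\omega\ne1$ occur in conjugate pairs. So for a separated triple $W_*$ has the sign of $\prod_f(f-y)$.

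In case (b), $|2g_i-y|\ge1-4x^{-p_i}$ for all $i$. The two numbers $f_i^\pm-y$ therefore have the same sign and modulus at least $4x^{-p_i}$.

In case (c), there are an $i$ and an odd $y$ with $|2g_i-y|<1-16x^{-p_i}$. The numbers $f_i^\pm-y$ have opposite signs and modulus at least $8x^{-p_i}$. For $l\ne i$ one has $|2g_l-y|\ge3$, so the numbers $f_l^\pm-y$ have the same sign and modulus at least $2$.
\end{proof}

\section{Process transfer function without a delay-free path}

A net dead time is well known to limit the usable loop gain. A uniform version of this fact confines the whole problem to a compact set. We then use the structure $\mathbb R_{\rm an}$, the real field together with the restrictions of real analytic functions to compact boxes. Every set defined in it by a first-order formula has finitely many connected components \cite{vdD}.

\begin{theorem}\label{th:tame}
Let $N_0=0$ in (\ref{eq:plant}), and let $L>0$ and the coefficients be continuous semialgebraic functions of $\theta\in I$. Then the process region is definable in $\mathbb R_{\rm an}$ and has finitely many connected components. For $d=1$ it is a finite union of intervals.
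\end{theorem}
\begin{proof}
After a change of the time unit, $L=1$. The functions (\ref{eq:char}) belong to the complex span of $s^ae^{-ls}$, where $0\le a\le n+1$ and $0\le l\le J$. Give this space the norm $\|F\|=\max_{|s-1|\le1/2}|F(s)|$. All norms on it are equivalent, so for some $c_0$
\[
|F(s)|\le c_0\|F\|\,|1+s|^{n+1}\quad(\Re s\ge0),\qquad
\|F\|\le c_0(1+|y|)^{n+1}\|F(\cdot+jy)\|\quad(y\in\mathbb R).
\]
For stable $H$ the function
\[
\varphi(s)=\log\frac{c_0\|H\|\,|1+s|^{n+1}}{|H(s)|}
\]
is nonnegative, bounded and harmonic in the right half-plane. By the second inequality, $\varphi\le c'\log(2+|y|)$ at some point of the disc $|s-1-jy|\le1/2$. Harnack's inequality gives a bound of the same form at $1+jy$. Poisson's formula in $\Re s>1$ then gives $\varphi(\xi)\le c'\log\xi$ for real $\xi\ge2$. The constants do not depend on $H$. Since $N_0=0$, it follows that
\[
c\|H\|\xi^{-c'}\le|H(\xi)|\le|\xi D(\xi)|+O(\|H\|\xi^ne^{-\xi}).
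\]
Fixing a large $\xi$ shows that $\|H\|$ is bounded, uniformly over all $\theta$ and all stabilizing gains.

Stability is therefore equivalent to two conditions: the coefficients of $H$ satisfy a fixed bound, and $H$ has no zero in a fixed closed half-disc. These involve only semialgebraic functions and restrictions of $\exp$, $\sin$ and $\cos$ to bounded intervals. Quantifying over the gains proves the theorem.
\end{proof}

\section{Process transfer function with a delay-free path}

\begin{theorem}\label{th:main}
For every effectively open $U\subset I$ there is a rational family $P_\theta=N/(s^2D_0)$, with the polynomial $D_0$ independent of $\theta$, such that the following are equivalent for each $\theta\in I$:
\begin{enumerate}
\item[(a)] $\theta\in U$;
\item[(b)] the plant $N/(sD_0)$ is stabilized by a P controller;
\item[(c)] the plant $N/(sD_0)$ is stabilized by a PI controller or, equivalently, $P_\theta$ by a PD controller;
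\item[(d)] $P_\theta$ is stabilized by a PID controller.
\end{enumerate}
For every $\theta\in I$, the functions $N$ and $s^2D_0$ have no common zero with $\Re s\ge0$. For $\theta\in U$, the set of stabilizing PID gains has infinitely many connected components.
\end{theorem}

Conditions (b), (c) and (d) mean that, for some real gains, the respective function
\begin{equation}\label{eq:H123}
H_1=sD_0+kN,\qquad H_2=sH_1+\kappa_1N,\qquad H_3=sH_2+\kappa_2N
\end{equation}
is stable. In particular $H_3=s^3D_0+qN$, where
\[
q(s)=ks^2+\kappa_1s+\kappa_2,\qquad (k,\kappa_1,\kappa_2)=(K_d,K_p,K_i).
\]

\subsection*{Construction of the process}
Take $W$, $B$ and $M$ from Section 2. Fix an integer $A\equiv3\pmod4$ with $A\ge\max(1000,\,4B,\,4\deg_YW)$, and put
\begin{equation}\label{eq:w}
w(s)=\binom{2A}{A}+2\sum_{l=1}^A\binom{2A}{A+l}e^{-l\pi s},
\qquad
\sigma(s)=\frac{1-(1+s)^{-A}}{s}.
\end{equation}
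One has $\Re w(jy)=(2\cos(\pi y/2))^{2A}$. As a polynomial in $z=e^{-\pi s}$, $w$ therefore has positive real part on the closed unit disc, except at $z=-1$, where it vanishes. Harnack's inequality gives $\Re w\ge c(1-|z|)$, so the derivative at $z=-1$ is positive. Hence there is $\beta>0$ such that, for all odd $y$ and small $\zeta$,
\begin{equation}\label{eq:wloc}
w(jy+\zeta)=\beta\zeta+O(\zeta^2),\qquad
\Re w(jy+\zeta)=(\beta+O(|\zeta|))\Re\zeta+O(|\zeta|^{2A}).
\end{equation}

The arithmetic is carried by
\begin{equation}\label{eq:Phi}
\Phi(s)=\sigma^A\,W(\theta,-w\sigma,-\sigma^{-2}).
\end{equation}
This is a polynomial in $\theta$, $w$ and $\sigma$ in which every exponent of $\sigma$ is at least $A/2$. Thus $\Phi=O((1+|s|)^{-A/2})$ for $\Re s\ge-1/4$. For positive odd $y$ one has $w(jy)=0$ and $|1+jy|\ge\sqrt2$, so
\begin{equation}\label{eq:Phiodd}
\Phi(jy)=jy^{-A}\bigl(1-(1+jy)^{-A}\bigr)^A,\qquad \Im\Phi(jy)\ge\tfrac12y^{-A}.
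\end{equation}

One more factor is needed to exclude moderate gains. Choose a positive integer $a$ such that $(1+s)^a\Phi$ is a polynomial in $\theta$, $s$ and $e^{-\pi s}$. Let $T$ be the largest delay occurring in $w$ and $w\Phi$, and choose an integer $b>a+5T/2$. For $0\le\delta\le1/4$ put
\begin{equation}\label{eq:Psi}
Z=\bigl((s+\delta)^2+4\bigr)^{A+b},\qquad
\chi=\frac{(1-s)^b}{Z},\qquad
\Psi=\frac{1+\lambda\Phi}{1+\varepsilon\chi}.
\end{equation}
On the set
\[
\Omega=\{s:\ \Re s\ge-1/4,\ |s-2j|\ge1/2,\ |s+2j|\ge1/2\}
\]
one has $\chi=O((1+|s|)^{-2A})$ uniformly in $\delta$. From now on all constants are also independent of $\delta$.

The positive rationals $\lambda$ and $\varepsilon$ are fixed so that, for all $\theta\in I$ and $0\le\delta\le1/4$,
\begin{gather}
|\lambda\Phi|\le\tfrac14\ \text{ for }\Re s\ge-\tfrac14,\qquad|\varepsilon\chi|\le\tfrac14\ \text{ on }\Omega,\label{eq:small}\\
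\Im\Psi(jy)>0\quad\text{for positive odd }y,\label{eq:odd}\\
\Re\bigl(w(jy)\Psi(jy)\bigr)>0\quad\text{for }0\le y<1.\label{eq:low}
\end{gather}
To see that this is possible, use (\ref{eq:wloc}) and (\ref{eq:Phiodd}) to choose $y_1\in(0,1)$ with $\Im w(jy)<0$ and $\Im\Phi(jy)\ge1/4$ on $[y_1,1)$. Take $\lambda$ small and then $\varepsilon/\lambda$ small. This gives (\ref{eq:small}) and, by (\ref{eq:Phiodd}), also (\ref{eq:odd}). On $[0,y_1]$, (\ref{eq:low}) holds because $\Re w\ge c$ and $\Psi$ is close to $1$. On $[y_1,1)$ one has $\Re\Psi>0$ and $\Im\Psi>0$, so $\Re w\Re\Psi-\Im w\Im\Psi>0$.

On $\Omega$ the functions $\Psi$ and $1/\Psi$ are bounded, and for large $s$
\begin{equation}\label{eq:Psiinf}
\Psi=1+\lambda\Phi+O(|s|^{-2A})=1+O(|s|^{-A/2}).
\end{equation}
The process is now defined by
\begin{equation}\label{eq:ND}
N=wZ(1+s)^a(1+\lambda\Phi),\qquad
D_0=(1+s)^a\bigl(Z+\varepsilon(1-s)^b\bigr),
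\end{equation}
so that $P_\theta=w\Psi/s^2$. The rational number $\delta>0$ is chosen last, in Lemma \ref{lem:nec}.

The polynomial $D_0$ is monic and $\deg N_l\le\deg D_0$, so this is a rational family. The function $N$ is positive on $[0,\infty)$. For $\delta>0$, its only zeros with $\Re s\ge0$ are the points $jy$ with $y$ odd. These lie in $\Omega$, where $D_0\neq0$. On $\Omega$,
\begin{equation}\label{eq:roots}
H_1=0\iff kw\Psi=-s,\qquad H_3=0\iff qw\Psi=-s^3.
\end{equation}

\subsection*{Closed-loop poles near the zeros of the process}

\begin{lemma}\label{lem:read}
Consider a sequence of separated triples $(\theta,x,y)$ with $y$ odd and $x,y\to\infty$, and put $k=x^M$. Suppose that $s=jy+\zeta$, $\zeta\to0$, and $k\gamma\,w(s)\Psi(s)=-s$ with $\gamma=1+O(1/k)$. Then $\zeta=O(y/k)$ and
\begin{equation}\label{eq:read}
\Im\Psi(s)=\lambda y^{-A}W_*\,(1+o(1)).
\end{equation}
\end{lemma}
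\begin{proof}
The equation and (\ref{eq:wloc}) give $\zeta=O(y/k)$, so $s=jy(1+O(1/k))$. Also $s\sigma=1+O(y^{-A})$. With (\ref{eq:Psiinf}) this yields
\[
-w\sigma=k^{-1}\bigl(1+O(k^{-1}+y^{-A/2})\bigr),\qquad
-\sigma^{-2}=y^2\bigl(1+O(k^{-1}+y^{-A})\bigr).
\]
Both relative errors are $o(\rho^{-B})$, since $M>B$ and $A/2>B$. By Lemma \ref{lem:W}(a), $\Phi(s)=jy^{-A}W_*(1+o(1))$. The error $O(y^{-2A})$ in (\ref{eq:Psiinf}) is negligible, because $|W_*|\ge cy^{-B}$.
\end{proof}

\begin{lemma}\label{lem:suf}
Let $0<\delta\le1/4$ and $\theta\in I$ be fixed. If $x$ is $2$-admissible and sufficiently large, then $H_1$ is stable for $k=x^M$.
\end{lemma}
\begin{proof}
Otherwise there are $2$-admissible $x\to\infty$ and zeros $s$ of $H_1$ with $\Re s\ge0$ and $\Im s\ge0$. Recall that $\Re w(s)\ge0$. It suffices to show that, along a subsequence, $s\in\Omega$ and $\Re(s/\Psi(s))>0$, since this contradicts $kw=-s/\Psi$.

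Suppose that a subsequence of $s$ converges. Since $H_1/k\to N$, its limit is $jy$ with $y$ positive and odd. Then $\Re(s/\Psi)\to y\Im\Psi(jy)/|\Psi(jy)|^2$, which is positive by (\ref{eq:odd}).

Suppose instead that $|s|\to\infty$. By (\ref{eq:Psiinf}), $kw+s=s(1-1/\Psi)\to0$. Both $kw$ and $s$ have nonnegative real part, so $\Re w\to0$ and hence $e^{-\pi s}\to-1$. Thus $s=jy+\zeta$ with $y$ odd, $y\to\infty$ and $\zeta\to0$. Lemmas \ref{lem:W}(b) and \ref{lem:read} give $\Im\Psi(s)>0$. Therefore
\[
|\Psi|^2\Re(s/\Psi)=\Re s\,\Re\Psi+\Im s\,\Im\Psi>0. \qedhere
\]
\end{proof}

\subsection*{Exclusion of all other controllers}

\begin{lemma}\label{lem:nec}
For every sufficiently small $\delta>0$ the following holds. If $\theta\in I$ and $H_3$ is stable, then $k\ge x_0^M$ and $x=k^{1/M}$ is $8$-admissible for $\theta$.
\end{lemma}
\begin{proof}
Suppose not. Take a sequence $\delta\to0$, with parameters $\theta$ and stable functions $H_3$ for which the conclusion fails. After passing to a subsequence, $\theta$ converges. Denote by $\hat N$ and $\hat\Psi$ the limits of $N$ and $\Psi$, and note that $\hat\Psi$ satisfies (\ref{eq:odd}) and (\ref{eq:low}). Put $\Gamma=|k|+|\kappa_1|+|\kappa_2|$.

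\smallskip\noindent\emph{Step 1: $\Gamma\to\infty$.}
Both $Z(2j)$ and $Z'(2j)$ tend to $0$. If $\Gamma$ were bounded along a subsequence, $H_3(2j)$ and $H_3'(2j)$ would tend to $F(2j)\ne0$ and $F'(2j)$, where $F=\varepsilon s^3(1+s)^a(1-s)^b$. But
\[
\Re\frac{F'(2j)}{F(2j)}=\frac{a-b}5<-\frac T2,
\]
contrary to Lemma \ref{lem:phase}.

\smallskip\noindent\emph{Step 2: eventually $\kappa_1\le\Gamma^{-A/20}$.}
One has $q(jy)=\kappa_2-ky^2+j\kappa_1y$. Let $y$ be either an odd integer nearest to $\Gamma^{1/8}$ or three times that integer. For one of these two choices,
\[
|q(jy)|\ge c\,(|k|y^2+|\kappa_1|y+|\kappa_2|).
\]
Then $q(s)=q(jy)(1+O(1/y))$ for $|s-jy|\le1/2$. So $G=s^3/q$ and $G'$ are $O(\Gamma^{-1/2})$ for $|s-jy|\le1/4$. By Rouch\'e's theorem, the equation $w=-G/\Psi$ has a root $s=\xi+jy'$ with $s-jy=O(\Gamma^{-1/2})$. Stability gives $\xi<0$.

Now compute $\Re w(s)$ in two ways, from (\ref{eq:wloc}) and from this equation with (\ref{eq:Psiinf}):
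\[
(\beta+o(1))\xi+O(\Gamma^{-A})=-\Re G(jy')+o(|\xi|)+O(\Gamma^{-A/16}).
\]
Here $-\Re G(jy')=\kappa_1y'^4/|q(jy')|^2$ and $|q(jy')|\le\Gamma y'^2$. Since $\xi<0$, it follows that $\kappa_1\le c'\Gamma^{2-A/16}\le\Gamma^{-A/20}$.

\smallskip\noindent\emph{Step 3: $q/\Gamma\to s^2$ along a subsequence.}
Pass to a subsequence with $q/\Gamma\to\hat q\ne0$. Then $H_3/\Gamma\to\hat q\hat N$ locally uniformly. By Hurwitz's theorem $\hat q$ has no zero with $\Re s>0$. It is positive on $(0,\infty)$, because $H_3$ and $\hat N$ are positive there. Its coefficients are therefore nonnegative. By Step 2,
\[
\hat q=\hat ks^2+\hat\kappa,\qquad \hat k\ge0,\quad\hat\kappa\ge0,\quad\hat k+\hat\kappa=1.
\]
Three cases with $\hat\kappa>0$ have to be excluded.

(i) $\hat\kappa>\hat k$. The equation $qw\Psi=-s^3$ has a root $s\to j$, and
\[
\beta(s-j)=\frac{j\,(1+o(1))}{\Gamma(\hat\kappa-\hat k)\hat\Psi(j)}.
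\]
Since $\Im\hat\Psi(j)>0$, this root has positive real part, a contradiction.

In the other two cases $k/\Gamma\to\hat k>0$, and $q$ has a zero $s_q\to jy_0$, where $y_0=(\hat\kappa/\hat k)^{1/2}$. By Step 2,
\begin{equation}\label{eq:sq}
\Re s_q=-\frac{\kappa_1}{2k}\ge-\frac{\Gamma^{-A/20}}{2k}.
\end{equation}

(ii) $0<\hat\kappa<\hat k$. Here $0<y_0<1$. There is a root $s\to jy_0$ of $qw\Psi=-s^3$, and
\[
s-s_q=\frac{y_0^2\,(1+o(1))}{2k\,w(jy_0)\hat\Psi(jy_0)}.
\]
By (\ref{eq:low}) the real part of the right side is at least $c/k$. With (\ref{eq:sq}) this gives $\Re s>0$, a contradiction.

(iii) $\hat\kappa=\hat k$. Near $j$ the equation reads
\[
(s-j)(s-s_q)+\frac{R(s)}k=0,\qquad R(s)=\frac{s^3(s-j)}{(s-\overline{s_q})\,w\Psi}.
\]
Let $s_1,s_2\to j$ be the roots given by Lemma \ref{lem:double}. Then $s_1+s_2=j+s_q+O(1/k)$. Both real parts are negative, so by (\ref{eq:sq}) both are $O(1/k)$. Evaluation of the factorization at $j$ gives
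\[
k(j-s_1)(j-s_2)\longrightarrow-\frac1{2\beta\hat\Psi(j)}.
\]
Since $j-s_1$ and $j-s_2$ tend to $0$, this forces $k|j-s_1|\to\infty$ and $k|j-s_2|\to\infty$. Each of these differences is thus a purely imaginary number times $1+o(1)$, and the limit above must be real. This contradicts $\Im\hat\Psi(j)>0$.

\smallskip\noindent\emph{Step 4: the gains $\kappa_1$ and $\kappa_2$ are negligible.}
Now $k/\Gamma\to1$. Apply Lemma \ref{lem:double} at the origin:
\[
s^2+\frac{\kappa_1}ks+\frac{\kappa_2}k+\frac{s^3}{kw\Psi}
=(s^2+\alpha_1s+\alpha_0)(V_0+V_1s+V_2s^2+\cdots).
\]
All coefficients are real, $V_0\to1$, and $V_1,V_2,V_3=O(1/k)$. The numbers $\alpha_0$ and $\alpha_1$ tend to $0$ and are positive by stability. The coefficients of $s^3$ give
\[
V_1+\alpha_1V_2+\alpha_0V_3=\frac1{kw(0)\Psi(0)},
\]
so $V_1\ge c/k$. The coefficients of $1$ and $s$ give $\kappa_2/k=\alpha_0V_0$ and $\kappa_1/k=\alpha_1V_0+\alpha_0V_1$. Hence $\kappa_1>0$ and $0<\kappa_2/k\le c'\kappa_1$. By Step 2,
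\begin{equation}\label{eq:gamma}
\gamma(s):=\frac{q(s)}{ks^2}=1+O(k^{-A/20})\qquad(|s|\ge1).
\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.}
Since $k\to\infty$, the conclusion can only fail because $x=k^{1/M}$ is not $8$-admissible. Take $y$ from Lemma \ref{lem:W}(c). Then $y\to\infty$, $y=O(k^{1/100})$ and $W_*\le-cx^{-B}\le-c/k$. By Rouch\'e's theorem, $k\gamma w\Psi=-s$ has a root $s=jy+\zeta$ with $\zeta=O(k^{-1/2})$. Stability gives $\Re s<0$.

Since $A/20>1+A/100$, (\ref{eq:read}) and (\ref{eq:gamma}) give $\Im(\gamma\Psi)\le-ck^{-1-A/100}$ at this root. Moreover $\gamma\Psi\to1$. Therefore
\[
k\Re w(s)=-\frac{\Re s\,\Re(\gamma\Psi)+\Im s\,\Im(\gamma\Psi)}{|\gamma\Psi|^2}\ge ck^{-1-A/100}.
\]
But (\ref{eq:wloc}) with $\Re\zeta<0$ gives $\Re w(s)\le c'k^{-A}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a rational $\delta>0$ for which Lemma \ref{lem:nec} holds. Proposition \ref{prop:code}(b) and Lemma \ref{lem:suf} show that (a) implies (b). By (\ref{eq:H123}) and Lemma \ref{lem:int}, (b) implies (c) and (c) implies (d), with $k$ unchanged. Lemma \ref{lem:nec} and Proposition \ref{prop:code}(c) show that (d) implies (a). The absence of common zeros was noted after (\ref{eq:ND}).

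For $\theta\in U$, the gain $k=K_d$ takes arbitrarily large values on the stabilizing set. By Lemma \ref{lem:nec} it also omits arbitrarily large values, namely $x^M$ for large $x$ with $\dist{g_1(\theta,x)}=1/2$. Hence the set has infinitely many components.
\end{proof}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] A subset of $[0,1]^d$ is the process region of a rational family if and only if it is effectively open. For each $d$, one denominator $D$ and one value of $J$ serve for all such sets.
\item[(b)] There is a rational family $P_\theta$, $0\le\theta\le1$, with a fixed denominator, such that no algorithm decides for a given integer $v\ge2$ whether $P_{1/v}$ is stabilized by some PID controller. The same holds for PD controllers, and for P and PI controllers applied to $sP_{1/v}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The equivalence in (a) follows from Lemma \ref{lem:open} and Theorem \ref{th:main}. The intervals $X_v=\bigl(1/(v+\frac12),\,1/(v-\frac12)\bigr)$, $v\ge2$, are disjoint. Let $U_v\subset[0,1]^d$ be the effectively open set listed by the $v$-th program. Apply Theorem \ref{th:main} to $\bigcup_vU_v\times X_v\subset[0,1]^{d+1}$. Setting the last parameter equal to $1/v$ gives a family with process region $U_v$, which completes (a).

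For (b), take $U=\bigcup_{v\in S}X_v$, where $S\subset\{2,3,\dots\}$ is recursively enumerable and not recursive.
\end{proof}

As an example, there is a rational family whose non-stabilizable members are indexed exactly by the middle-thirds Cantor set. There is another in which every rational $\theta\in[0,1]$ gives a stabilizable plant, although the process region has length less than $10^{-6}$. It is obtained by covering the rationals with intervals of rapidly decreasing length.

\section{Conclusions}

Retarded PID loops with commensurate dead times have been examined with regard to the process parameters that allow stability. When every path is delayed, the process region of a continuous semialgebraic family over a cube has finitely many components. When a delay-free path is admitted, the process regions of rational families have been determined completely: they are the effectively open sets. Stabilizability can always be confirmed for these plants, by searching through the rational gains, but no finite procedure can also refute it in every case. The program of \cite{Mar} therefore cannot be extended to the whole class (\ref{eq:plant}).

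Two questions are not settled here. The construction uses $L=\pi$ to place the zeros of the process at integer frequencies, and it does not cover the case in which $L$ and the coefficients are all rational. Moreover, Theorem \ref{th:tame} is a statement on the shape of the region, and it does not by itself provide a decision procedure for plants without a delay-free path.

\appendix
\section{Diophantine equations in one real unknown}

Proposition \ref{prop:code} is proved here. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} is used in the following form: every recursively enumerable set of integer vectors is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

\subsection*{Reduction to quadratic conditions}
Let $S$ consist of the vectors $(v_0,\dots,v_d)\in\mathbb Z^{d+1}$ such that $v_0\ge1$ and
\[
\{\theta\in I:\ |v_0\theta_l-v_l|\le2\ \text{ for }1\le l\le d\}\subset U.
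\]
By compactness, $S$ is recursively enumerable. Write its Diophantine equation as a system of equations of degree at most two, by naming the intermediate products. Adjoin unknowns $a_0,\dots,a_d$ and the inequalities
\[
v_0^2\le a_0,\qquad -a_0\le v_0a_l-v_la_0\le a_0\quad(1\le l\le d),
\]
each written as an equation by means of four squares. Let $h=(h_1,\dots,h_t)$ be the list of all the unknowns. We may assume that no equation is constant.

Let $\mathcal E$ consist of the following polynomials in $\theta$, $h$ and a new variable $K$: ten times the polynomial of each equation, $10(a_0-K)$, and $a_l-\theta_lK$ for $1\le l\le d$. They have two properties.
\begin{enumerate}
\item[(E1)] If $\theta\in U$ is fixed, then for every large integer $K$ there is $h\in\mathbb Z^t$ with $h=O(K)$ and $|E|\le1$ for all $E\in\mathcal E$. (Here, and where (E1) is used, the constants may depend on $\theta$.)
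\item[(E2)] If $\theta\in I$, $K\ge81$ is an integer, $h\in\mathbb Z^t$ and $|E|\le9$ for all $E\in\mathcal E$, then $\theta\in U$.
\end{enumerate}
For (E1), choose $v_0$ large and $v_l$ nearest to $v_0\theta_l$. This vector lies in $S$; fix a solution of its Diophantine system. Put $a_0=K$ and $a_l=\lfloor\theta_lK\rfloor$. Then $|v_0a_l-v_lK|\le v_0+K/2$, so the inequalities hold for large $K$.

For (E2), the factor ten forces all the equations to hold and $a_0=K$. Hence $(v_0,\dots,v_d)\in S$ and $|v_0\theta_l-v_l|\le1+9v_0/K\le2$.

\subsection*{Storage of the unknowns}
Put
\[
\nu=100\cdot3^t,\qquad\nu_i=\nu+20\cdot3^i\quad(1\le i\le t),\qquad\mu=\nu_t+1,\qquad\Lambda=(3\nu)!\,.
\]
Thus $\nu<\nu_i\le1.2\,\nu$, and the sums $\nu_i+\nu_l$ belonging to different unordered pairs differ by at least $20$. Let $K$ be a large multiple of $\Lambda$ and let $|x-K|\le1$. Define $\eta$ by
\[
x^\mu=K^\mu+\mu K^{\mu-1}\eta.
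\]
Then $\eta=(x-K)(1+O(1/K))$, and for $1\le m\le3\nu$ the binomial series gives
\begin{equation}\label{eq:binom}
x^m=K^m+mK^{m-1}\eta+\tfrac12m(m-\mu)K^{m-2}\eta^2+O(K^{m-3}|\eta|^3).
\end{equation}
In particular, if $\eta=O(K^{2-\nu})$ and $m\le\mu$, then
\begin{equation}\label{eq:lin}
x^m/m\equiv K^{m-1}\eta+O(K^{-\nu/2})\pmod1,
\end{equation}
and there is no error term when $m=\mu$.

The first pairs $(g,p)$ of Proposition \ref{prop:code} are
\begin{equation}\label{eq:digits}
\Bigl(\frac x\Lambda,\ \nu_1-2\Bigr),\qquad
\Bigl(\frac{x^{\nu_i+1}}{\nu_i+1},\ \nu_{i+1}-\nu_i-2\Bigr)\ \ (1\le i<t),\qquad
\Bigl(\frac{x^\mu}\mu,\ 3\nu\Bigr).
\end{equation}
Suppose that a large $x$ satisfies (\ref{eq:adm}) for these pairs with $\tau=8$. Let $K$ be the multiple of $\Lambda$ nearest to $x$. The first pair gives $\eta=O(K^{2-\nu_1})$. Let $b_i$ be the integer nearest to $K^{\nu_i}\eta$. By (\ref{eq:lin}), the other pairs give
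\[
K^{\nu_i}\eta-b_i=O(K^{2+\nu_i-\nu_{i+1}})\quad(i<t),\qquad K^{\nu_t}\eta-b_t=O(K^{-3\nu}).
\]
With $h_1=b_1$ and $h_{i+1}=b_{i+1}-K^{\nu_{i+1}-\nu_i}b_i$, one obtains
\begin{equation}\label{eq:eta}
\eta=\sum_{i=1}^th_iK^{-\nu_i}+O(K^{-4\nu}),\qquad h_i\in\mathbb Z,\quad h_i=O(K^2).
\end{equation}

Conversely, suppose that $\eta=\sum h_iK^{-\nu_i}$ exactly, with integers $h_i=O(K)$. Then $x-K=O(K^{1-\nu_1})$, and (\ref{eq:lin}) shows that $\dist{g(x)}=o(x^{-p})$ for every pair in (\ref{eq:digits}).

\subsection*{Evaluation of the quadratic conditions}
Assume (\ref{eq:eta}). For $m=\nu_i-5$, (\ref{eq:lin}) gives
\begin{equation}\label{eq:probe1}
x^m/m\equiv h_iK^{-6}+O(K^{-7})\pmod1.
\end{equation}

For $m=\nu_i+\nu_l-4$, note that $\mu<m\le2.4\,\nu$ and divide (\ref{eq:binom}) by $m(m-\mu)$. The first term is an integer. The second is an integer up to $O(K^{-\nu})$, because $m-1>\nu_t$ and $m-\mu$ divides $K$. The remainder is $O(K^{-\nu/2})$. Up to $O(K^{-\nu})$, the third term is
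\[
\frac12\sum_{i',l'}h_{i'}h_{l'}K^{\nu_i+\nu_l-\nu_{i'}-\nu_{l'}-6}.
\]
Unless $\{i',l'\}=\{i,l\}$, the exponent is at least $14$ or at most $-26$. The corresponding contribution is then an integer, as $K$ is even, or it is $O(K^{-22})$. Therefore, with $c_{ii}=2$ and $c_{il}=1$ for $i\ne l$,
\begin{equation}\label{eq:probe2}
\frac{c_{il}\,x^m}{m(m-\mu)}\equiv h_ih_lK^{-6}+O(K^{-7})\pmod1.
\end{equation}

For $E\in\mathcal E$, form $g_E$ by replacing each monomial $h_i$ or $h_ih_l$ by the left side of (\ref{eq:probe1}) or (\ref{eq:probe2}), the monomial $1$ by $x^{-6}$, and $K$ by $x^{-5}$. The coefficients of the monomials in $h$ are integers, so $g_E\equiv EK^{-6}+O(K^{-7})\pmod 1$. Since $E=O(K^4)$,
\begin{equation}\label{eq:gE}
\dist{g_E(\theta,x)}=|E|\,K^{-6}+O(K^{-7}).
\end{equation}
The list (\ref{eq:digits}) is completed by the pairs $(g_E,6)$, $E\in\mathcal E$.

If $\theta\in U$, let $K\to\infty$ through multiples of $\Lambda$, take $h$ from (E1), and define $x$ through $\eta=\sum h_iK^{-\nu_i}$. By (\ref{eq:gE}) these $x$ are eventually $2$-admissible, which proves (b). If a sufficiently large $x$ is $8$-admissible, then (\ref{eq:eta}) holds and (\ref{eq:gE}) gives $|E|\le9$ for all $E$. The threshold for $x$ does not depend on $\theta$, so (E2) proves (c).

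Finally, different monomials in $h$ correspond to different positive powers of $x$, and $\theta$ occurs only in the coefficient of $x^{-5}$. Each function in the list therefore has positive degree and a constant leading coefficient, which is made positive by a change of sign. Add $3i$ to the $i$-th function. Neither operation affects (\ref{eq:adm}). Each difference $g_i-g_l$ with $i\ne l$ now tends, uniformly in $\theta$, either to $\pm\infty$ or to $3(i-l)$. This proves (a). \qed

\end{document}
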